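# Nearest-Neighbor Lyapunov Functions for a Class of Cyclic Systems beyond the Secant Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A negative feedback loop of first-order linear blocks has a diagonal Lyapunov function exactly when the secant condition holds, but with unequal time constants it remains stable at higher gains. We ask which cross terms a Lyapunov function then needs. We first show that, for a ring of $n\ge3$ scalar $C^1$ systems with monotone coupling, global asymptotic stability yields on every compact set a Lyapunov function that is a sum of functions of two adjacent states. No gain, sector or passivity condition is imposed. We then give a closed-form quadratic function with at most $n-1$ cross terms for every asymptotically stable negative feedback loop of $n$ first-order linear blocks. For almost all time constants, fewer terms do not suffice near the stability limit. Finally, for a cascade of such blocks ordered from slowest to fastest, we find a tridiagonal storage function that attains the exact shortage of passivity.

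## Main Result

This note starts from the theorem of Arcak [1] (see also [2]) that, for $n\ge3$, the loop

$$\tau_i\dot x_i=-x_i+\gamma_ix_{i-1},\qquad \tau_i,\gamma_i>0,\quad i=1,\dots,n,\qquad x_0:=-x_n, \tag{1}$$

has a Lyapunov function $\sum d_ix_i^2$ with negative definite derivative if and only if

$$\gamma:=\gamma_1\cdots\gamma_n<\sec(\pi/n)^n. \tag{2}$$

This bound ignores the time constants, whereas the true stability limit can be arbitrarily large when they differ. Beyond (2), must a Lyapunov function couple states that are far apart in the loop?

Theorem 1 shows that it need not, even for nonlinear rings with coupling in both directions:

$$\dot x_i=f_i(x_{i-1},x_i,x_{i+1}),\qquad x_0:=\nu x_n,\quad x_{n+1}:=\nu x_1. \tag{3}$$

Here $\nu=-1$ represents negative feedback and $\nu=1$ positive feedback. We assume $n\ge 3$ throughout, and call $V$ a *nearest-neighbor* function if

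$$V(x)=\sum_{i=1}^nV_i(x_{i-1},x_i). \tag{4}$$

**Theorem 1.** *Let each $f_i:\mathbb R^3\to\mathbb R$ be $C^r$, $1\le r<\infty$, vanish at the origin, and be nondecreasing in its first and third arguments. Suppose the solutions of (3) are bounded for $t\ge0$. Then the origin is globally asymptotically stable if and only if, for every compact $K\subset\mathbb R^n$, there are $\alpha>0$ and $C^r$ functions $V_i$ such that (4) satisfies*

$$V(0)=0,\qquad V(x)>0\quad\text{and}\quad \dot V(x)\le-\alpha V(x)\quad\text{for all }x\in K\setminus\{0\}. \tag{5}$$

$\Box$

We prove this in the appendix. There $V(x)$ is the average excess number of sign changes in $x-y$, where $y$ runs over a family of trajectories that start far from the origin. The function is built from the flow and depends on $K$. We do not claim that a single $V$ works on all of $\mathbb R^n$.

Changes of variable in the individual coordinates preserve the form (4). The theorem therefore applies on any product of open intervals. In particular, it applies to Goodwin and repressilator models on the positive orthant whenever their equilibrium is globally asymptotically stable.

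Later work on diagonal stability has extended (2) to other matrices and graphs [3, 4]. Results on sparse or block-diagonal Lyapunov matrices, such as [5], assume a dominance condition. For cooperative systems, stability alone gives structure: Hurwitz Metzler matrices are diagonally stable, and in the nonlinear case max-separable Lyapunov functions can be built on compact sets from dominating trajectories [6]. Negative feedback destroys the order on which those results rest. For open chains with two-way monotone coupling, which are gradient-like, Fiedler and Gedeon [7] constructed a Lyapunov function of the form (4). The rings (3), in contrast, can oscillate.

Our proof uses the classical fact that the number of sign changes does not increase [8, 9]. Slijepčević [10] averaged this number to obtain a weak Lyapunov function on a space of measures. The new steps here are the choice of the averaging measure and a topological argument that makes the average positive definite.

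For linear systems the function can be taken quadratic:

**Corollary 1.** *Let $\dot x=Ax$ be of the form (3), with each $f_i$ nondecreasing in its first and third arguments. Then $A$ is Hurwitz if and only if $PA+A^TP<0$ for some $P=P^T>0$ with $P_{ik}=0$ whenever $1<|i-k|<n-1$.* $\Box$

For $\nu=-1$ these are the *2-positive* systems of [11]. Wu and Margaliot [12] showed that the diagonal stability of stable positive systems does not extend to this class. Corollary 1 supplies the structure that replaces it.

**Proof:** Sufficiency is standard. Let $A$ be Hurwitz, so that $PA+A^TP<0$ implies $P>0$, and suppose no symmetric $P$ with the stated pattern satisfies this inequality. Separate the subspace of the corresponding matrices $PA+A^TP$ from the negative definite cone. This gives $X=BB^T\ne0$ such that $AX+XA^T$ vanishes on the diagonal and at all adjacent pairs of the ring.

Let $u$ be uniformly distributed on the unit sphere, and put $x=Bu$. We show that $\mathrm E\,\dot V(x)=0$ for all $C^1$ functions $V_i$ in (4), which contradicts Theorem 1.

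Fix $i$ and write $(x_{i-1},x_i)^T=Mu$ and $(\dot x_{i-1},\dot x_i)^T=Lu$. The property of $X$ gives $LM^T=-ML^T$. Let $M^+$ be the pseudoinverse of $M$, and set

$$\Pi=M^+M,\qquad \Omega=M^+LM^T(M^+)^T.$$

Then $\Omega$ is skew-symmetric and $M\Omega=-ML^T(M^+)^T=L\Pi$. The reflection $u\mapsto(2\Pi-I)u$ preserves both $Mu$ and the distribution of $u$. Hence

$$\mathrm E[\nabla V_i(Mu)\cdot Lu]=\mathrm E[\nabla V_i(Mu)\cdot L\Pi u]=\frac{d}{dt}\Big|_{t=0}\mathrm E\,V_i(Me^{t\Omega}u)=0,$$

because $e^{t\Omega}$ is orthogonal. Summing over $i$ completes the proof. $\Box$

The next corollary refines, for rings, Peet's theorem on polynomial Lyapunov functions [13]. It reduces the number of unknown coefficients at degree $d$ from $\binom{n+d}{d}$ to $O(nd^2)$, although it gives no bound on $d$.

**Corollary 2.** *In the setting of Theorem 1 with $r=2$, suppose the origin is globally asymptotically stable and its Jacobian is Hurwitz. Then for every compact $K$ there are polynomials $V_i$ in two variables and $\epsilon>0$ such that (4) satisfies $V\ge\epsilon|x|^2$ and $\dot V\le-\epsilon|x|^2$ on $K$.* $\Box$

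**Proof:** We may take $K$ to be a cube centered at the origin. Let $V$ be as in Theorem 1, and let $P$ be as in Corollary 1 for the Jacobian. The derivative of $x^TPx$ is at most $-c|x|^2$ near the origin, for some $c>0$. On the rest of $K$, $\dot V$ is bounded above by a negative constant. Thus, for small $\eta>0$, the nearest-neighbor function $W=V+\eta x^TPx$ satisfies $W\ge2\epsilon|x|^2$ and $\dot W\le-2\epsilon|x|^2$ on $K$, for some $\epsilon>0$.

Approximate each term of $W$ in the $C^2$ norm by a polynomial with the same value and gradient at the origin. Since $f(x)=O(|x|)$, a sufficiently close approximation changes $W$ and $\dot W$ by at most $\epsilon|x|^2$ on $K$. $\Box$

The sign condition on the coupling cannot be dropped. The system

$$\dot x_1=-x_2,\quad \dot x_2=x_1-x_2+x_3,\quad \dot x_3=x_2-x_3+2x_4,\quad \dot x_4=-2x_3$$

satisfies $\frac{d}{dt}|x|^2=-2(x_2-x_3)^2$, and is asymptotically stable by LaSalle's principle. On the circle $x=\epsilon(\cos\theta,\sin\theta,\sin\theta,\cos\theta)$ its vector field is $(x_1',x_2',2x_3',2x_4')$, where primes denote $d/d\theta$.

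For any $C^1$ functions $V_i$, the pairs $(1,2)$ and $(3,4)$ therefore contribute exact derivatives to $\dot V$. The other two pairs contribute terms of the forms $a(\sin\theta)\cos\theta$ and $b(\cos\theta)\sin\theta$. Thus $\dot V$ has mean zero on the circle and cannot be negative definite.

## A Formula for First-Order Linear Blocks

For the loop (1) we can write the function explicitly and save one cross term. Given a frequency $\omega>0$, define

$$\theta_i=\arctan(\omega\tau_i),\quad s_i=\sin\theta_i,\quad c_i=\cos\theta_i,\quad \Theta=\sum_i\theta_i,\quad \kappa=\frac{\sum_i s_ic_i}{\sum_i s_i^2}.$$

At this frequency the loop has gain $\gamma c_1\cdots c_n$ and phase lag $\Theta$, and both are strictly monotone in $\omega$. Let $\omega^*$ be the frequency at which $\Theta=\pi$, and let $\gamma^*$ be the value of $1/(c_1\cdots c_n)$ there. By the Nyquist criterion, (1) is asymptotically stable if and only if $\gamma<\gamma^*$.

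Rescale the states by $\xi_0=x_0$ and $\xi_i=x_i/\prod_{k\le i}(\gamma_kc_k)$, and let

$$h(a,b;\theta)=\frac{(a^2+b^2)\cos\theta-2ab}{\sin\theta},\qquad h_i=h(\xi_{i-1},\xi_i;\theta_i).$$

Our candidate is

$$V=\sum_{i=1}^n\left(d_i\xi_i^2+e_ih_i\right),\qquad d_i=s_i^2+\kappa s_ic_i,\qquad e_{i+1}-e_i=\kappa s_i^2-s_ic_i. \tag{6}$$

The $e_i$ are determined up to a common additive constant, and $e_{n+1}=e_1$ by the definition of $\kappa$.

**Theorem 2.** *If (1) is asymptotically stable, it has a positive definite quadratic Lyapunov function with negative definite derivative and at most $n-1$ cross terms. Its matrix is tridiagonal after a cyclic renumbering of the states. When $\gamma>1$, such a function is (6), with $\omega$ determined by $\gamma c_1\cdots c_n=1$ and with $\min_ie_i=0$.* $\Box$

When the time constants are equal, $d_i=1$ and $e_i=0$, and (6) is a multiple of the diagonal function of [1].

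**Proof:** If $\gamma\le1$, then (2) holds and a diagonal function suffices. For the other case we first derive two facts that do not depend on the choice of $\omega$. Put

$$p_i=\frac{\xi_{i-1}-c_i\xi_i}{s_i},\qquad q_i=\frac{c_i\xi_{i-1}-\xi_i}{s_i},\qquad i=1,\dots,n,$$

and $p_0=\dot\xi_0/\omega$. Then $\dot\xi_i=\omega p_i$, and

$$\xi_{i-1}=c_i\xi_i+s_ip_i,\qquad q_i=-s_i\xi_i+c_ip_i. \tag{7}$$

In particular, $\xi_{i-1}^2+q_i^2=\xi_i^2+p_i^2$. With $m_i=p_i^2-\xi_i^2$, it follows that

$$\dot h_i/\omega=2q_ip_{i-1}-2p_i^2=-(p_{i-1}-q_i)^2+m_{i-1}-m_i. \tag{8}$$

Since $h_i=\xi_{i-1}q_i-\xi_ip_i$, equation (7) also gives

$$h_i=s_ic_im_i-2s_i^2\xi_ip_i,\qquad \xi_{i-1}^2-\xi_i^2=s_i^2m_i+2s_ic_i\xi_ip_i.$$

By (6), therefore,

$$2d_i\xi_ip_i=\kappa(\xi_{i-1}^2-\xi_i^2)-h_i-(e_{i+1}-e_i)m_i.$$

Add $e_i$ times (8) and sum over $i$. The terms $F_i=\kappa\xi_i^2+e_{i+1}m_i$ telescope, which gives the first fact:

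$$\dot V/\omega=-\sum_{i=1}^nh_i-\sum_{i=1}^ne_i(p_{i-1}-q_i)^2+F_0-F_n. \tag{9}$$

The second fact is a discrete Wirtinger inequality of a known type (see [14]). If $\theta,\theta'>0$ and $\theta+\theta'<\pi$, completing the square in $b$ gives

$$h(a,b;\theta)+h(b,c;\theta')=h(a,c;\theta+\theta')+\frac{\big(b\sin(\theta+\theta')-a\sin\theta'-c\sin\theta\big)^2}{\sin\theta\,\sin\theta'\,\sin(\theta+\theta')}.$$

By induction, whenever $\Theta<\pi$,

$$\sum_{i=1}^nh_i\ge h(\xi_0,\xi_n;\Theta), \tag{10}$$

and equality determines $\xi_1,\dots,\xi_{n-1}$ as linear functions of $\xi_0$ and $\xi_n$.

Now let $1<\gamma<\gamma^*$, and choose $\omega$ and the $e_i$ as in the statement. Then $\omega<\omega^*$, so $\Theta<\pi$. Also $\xi_0=-\xi_n$, so $F_0=F_n$. The right-hand side of (10) equals $2\cot(\Theta/2)\xi_n^2$. Together with the equality case, this shows that $\sum h_i$ is positive definite.

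By (9), $\dot V$ is negative definite. Since (1) is asymptotically stable, $V$ is positive definite. Finally, $e_k=0$ for some $k$, so the term $x_{k-1}x_k$ is absent. Numbering the states from $x_k$ makes the matrix tridiagonal. $\Box$

## The Number of Cross Terms

The number $n-1$ cannot be lowered, even if we allow non-quadratic terms and pairs that are not adjacent.

**Theorem 3.** *For almost all $(\tau_1,\dots,\tau_n)$, and in particular whenever $\tau_1\ne\tau_2=\dots=\tau_n$, there is $\gamma_0<\gamma^*$ with the following property. If $\gamma_0<\gamma<\gamma^*$ and $I,J$ partition $\{1,\dots,n\}$ into nonempty sets, then no $C^1$ function $V=V_I(x_I)+V_J(x_J)$ satisfies $\dot V<0$ along (1) in a punctured neighborhood of the origin.* $\Box$

A graph on $n$ vertices with fewer than $n-1$ edges is disconnected. For these loops, a strict Lyapunov function that is a sum of $C^1$ functions of one or two states must therefore contain at least $n-1$ terms of the second kind. Theorem 3 also shows that adding storage functions, as in [1], cannot give a strict Lyapunov function up to $\gamma^*$, however the blocks are grouped into two or more subsystems.

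**Proof:** Fix a partition and give each part its own frequency: $\omega_i=\omega_I$ for $i\in I$, and $\omega_i=\omega_J$ for $i\in J$. With $\theta_i=\arctan(\omega_i\tau_i)$, consider the map

$$(\log\omega_I,\log\omega_J)\mapsto\Big(\sum_i\theta_i,\ \sum_i\log\sec\theta_i\Big).$$

At $\omega_I=\omega_J=\omega^*$ its value is $(\pi,\log\gamma^*)$, and its Jacobian is

$$\begin{bmatrix}\sum_Is_ic_i&\sum_Js_ic_i\\ \sum_Is_i^2&\sum_Js_i^2\end{bmatrix}.$$

The ratio of the entries in each column is a weighted mean of the $\cot\theta_i$ over that part. When $\tau_1\ne\tau_2=\dots=\tau_n$, exactly one of the two means equals $\cot\theta_2$, so the determinant is nonzero. The determinant is real analytic in the $\tau_i$, and hence is nonzero almost everywhere.

Where it is nonzero, the inverse function theorem gives, for every $\gamma$ near $\gamma^*$, frequencies such that

$$\prod_i(1+j\omega_i\tau_i)=-\gamma,\qquad j=\sqrt{-1}.$$

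Define $v_0=1$ and $v_i=\gamma_iv_{i-1}/(1+j\omega_i\tau_i)$. Then $v_n=-v_0$ and $(-v_i+\gamma_iv_{i-1})/\tau_i=j\omega_iv_i$. On the ellipse $x_i(\vartheta)=\epsilon\,\mathrm{Re}(v_ie^{j\vartheta})$, the $i$th component of the vector field is therefore $\omega_i\,dx_i/d\vartheta$. For every small $\epsilon>0$,

$$\int_0^{2\pi}\dot V(x(\vartheta))\,d\vartheta=\omega_I\oint dV_I+\omega_J\oint dV_J=0,$$

which rules out $\dot V<0$. There are finitely many partitions, so one $\gamma_0$ serves for all. $\Box$

## The Exact Shortage of Passivity in a Cascade

We now open the loop (1) by setting $x_0=u$. Corollary 3 of [1] gives a diagonal storage function satisfying

$$\dot V\le\delta u^2+ux_n \tag{11}$$

for every $\delta>\gamma\cos(\pi/(n+1))^{n+1}$. On the other hand, sinusoidal inputs show that (11) requires

$$\delta\ge\delta^*:=-\min_{\omega}\mathrm{Re}\,G(j\omega),\qquad G(s)=\prod_i\frac{\gamma_i}{\tau_is+1}.$$

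The Kalman–Yakubovich–Popov lemma attains $\delta^*$, but gives no information on sparsity. Formula (6) attains it with adjacent cross terms only:

**Corollary 3.** *If $\tau_1\ge\dots\ge\tau_n$, then the cascade satisfies (11) with $\delta=\delta^*$ and $V=x^TPx$ for a tridiagonal $P\ge0$.* $\Box$

**Proof:** Write $\mathrm{Re}\,G(j\omega)=g\cos\Theta$, where $g=\gamma c_1\cdots c_n$. Because $g$ decreases, the minimum is attained in $(0,\omega^*]$. The derivative of $g\cos\Theta$ with respect to $\log\omega$ is

$$-g\,(\cos\Theta+\kappa\sin\Theta)\sum_i s_i^2,$$

which is positive at $\omega^*$. Hence $\Theta<\pi$ and $\kappa=-\cot\Theta$ at a minimizing frequency.

Use this frequency in (6) with $e_1=e_{n+1}=0$. Then $V$ does not involve $u$, and (9) does not involve $\dot u$. The increments $e_{i+1}-e_i=s_i^2(\kappa-\cot\theta_i)$ sum to zero. They are first nonnegative and then nonpositive, because $\cot\theta_i$ is nondecreasing in $i$. Thus all $e_i\ge0$.

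Since $\xi_0=u$ and $\xi_n=x_n/g$, (9) and (10) yield

$$\dot V/\omega\le-h(u,\xi_n;\Theta)+\kappa(u^2-\xi_n^2)=\frac{2}{g\sin\Theta}\,(\delta^*u^2+ux_n).$$

With $u=0$, $V$ is nonincreasing and the state tends to zero, so $V\ge0$. Multiplying $V$ by $g\sin\Theta/(2\omega)$ gives the result. $\Box$

## APPENDIX: Proof of Theorem 1

For sufficiency, take $K$ to be a ball about the origin that contains a given forward orbit. Then (5) implies that the origin is stable and that this orbit converges to it.

For necessity, choose $R>0$ such that $|x|_\infty\le R$ on $K$. Let $\varphi_t$, $t\ge0$, be the flow of (3). Each $\varphi_t$ is a $C^r$ diffeomorphism of $\mathbb R^n$ onto an open set. Global asymptotic stability implies that $\varphi_t\to0$ uniformly on compact sets.

**Step 1: Sign changes.** Call $z\in\mathbb R^n$ *generic* if none of its entries is zero. For such $z$, with $z_0=\nu z_n$ and $z_{n+1}=\nu z_1$, let

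$$N(z)=\#\{i\in\{1,\dots,n\}:z_{i-1}z_i<0\}.$$

This number is odd if $\nu=-1$ and even if $\nu=1$. Its least value $N_0$ is accordingly $1$ or $0$. We need the following form of the property in [8, 9]:

$$N(\varphi_t(x)-\varphi_t(y))\le N(x-y)\quad\text{if $t\ge0$ and both differences are generic.} \tag{12}$$

We include a proof because our coupling need not be strictly monotone. Let $\mathcal S$ be the set of invertible matrices $M$ such that $N(Mz)\le N(z)$ whenever $z$ and $Mz$ are generic. Generic vectors form an open dense set on which $N$ is locally constant. Hence $\mathcal S$ is closed under products and under invertible limits.

Clearly $\mathcal S$ contains the positive diagonal matrices. It also contains each map that replaces a single entry $z_i$ by $z_i+cz_{i\pm1}$, $c\ge0$. Indeed, if $z_i$ changes sign under this map, it comes into agreement with that neighbor. One sign change is then removed and at most one is created.

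The difference of two solutions satisfies $\dot z=J(t)z$, where $J(t)$ is the average of the Jacobian over the segment joining them. This matrix is continuous in $t$, and is a diagonal matrix plus a nonnegative combination of the generators of the maps just described. By piecewise constant approximation and the Lie product formula, the transition matrix is a limit of products of elements of $\mathcal S$. It therefore belongs to $\mathcal S$, which proves (12).

**Step 2: Construction of $V$.** For $m=0,\dots,n$, let $w^m$ have its first $m$ entries equal to $-1$ and the others equal to $1$, and put $w^{n+m}=-w^m$.

- If $\nu=-1$, let $\Gamma$ be the closed polygon with successive vertices $(R+2)w^m$, $m=0,\dots,2n$. The $w^m$ are exactly the sign patterns with $N=1$, and only one coordinate varies along each edge.
- If $\nu=1$, let $\Gamma$ consist of the two points $\pm(R+2)w^0$.

Let $\sigma$ be a smooth probability density that is positive on $\Gamma$ and has compact support in $\{y:\mathrm{dist}_\infty(y,\Gamma)<1\}$. Define

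$$Z(t,x)=\int\big[N(x-\varphi_t(y))-N_0\big]\sigma(y)\,dy,\qquad V(x)=\alpha\int_0^\infty e^{-\alpha t}Z(t,x)\,dt. \tag{13}$$

For each $(t,x)$, the difference $x-\varphi_t(y)$ is generic for almost all $y$. Thus $Z$ is well defined and $0\le Z\le n$.

Let $\rho_t$ be the density of $\varphi_t(y)$ when $y$ has density $\sigma$. It equals $(\sigma\circ\varphi_t^{-1})\,|\det D\varphi_t^{-1}|$ on the range of $\varphi_t$, and zero elsewhere. The sets $\varphi_t(\mathrm{supp}\,\sigma)$, $t\ge0$, lie in one compact set. Gronwall's inequality, applied to the variational equations of orders up to $r$ along backward orbit segments in that set, gives $\|\rho_t\|_{C^{r-1}}\le ce^{ct}$ for some $c>0$.

Fix $\alpha>c$. Then $\rho=\alpha\int_0^\infty e^{-\alpha t}\rho_t\,dt$ is a compactly supported $C^{r-1}$ probability density. Since $N$ is a sum over adjacent pairs, $V$ has the form (4), with

$$V_i(a,b)=\int_{\{(a-\zeta_{i-1})(b-\zeta_i)<0\}}\rho(\zeta)\,d\zeta-\frac{N_0}{n},\qquad \zeta_0=\nu\zeta_n.$$

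The integral is that of a two-dimensional marginal of $\rho$ over two quadrants with vertex $(a,b)$. Its first partial derivatives are $C^{r-1}$, so $V_i$ is $C^r$.

**Step 3: Decrease.** Suppose $|x|_\infty\le R+1$ and $\sigma(y)>0$. If $y-x$ is generic, it has the sign pattern of a vertex of $\Gamma$. Hence

$$Z(0,x)=0\quad\text{for }|x|_\infty\le R+1. \tag{14}$$

From (12) we also have, for all $x$ and all $t,T\ge0$,

$$Z(t+T,\varphi_T(x))\le Z(t,x). \tag{15}$$

Let $|x|_\infty\le R$, and let $T>0$ be so small that $|\varphi_t(x)|_\infty\le R+1$ on $[0,T]$. For $0\le t\le T$, (14) and (15) give

$$Z(t,\varphi_T(x))\le Z(0,\varphi_{T-t}(x))=0.$$

Therefore

$$V(\varphi_T(x))=\alpha\int_0^\infty e^{-\alpha(t+T)}Z(t+T,\varphi_T(x))\,dt\le e^{-\alpha T}V(x).$$

Letting $T\to0$ gives $\dot V(x)\le-\alpha V(x)$. Taking $x=0$ gives $V(0)=0$, since $V\ge0$.

**Step 4: Positivity.** Let $\mathcal C$ be the union of the closed orthants on whose interiors $N=N_0$. There are $2n$ of them if $\nu=-1$, and two if $\nu=1$. Because $n\ge3$, the closed cone $\mathcal C=-\mathcal C$ is not all of $\mathbb R^n$, so the origin is not an interior point of it. Define

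$$\ell(z)=\sum_{k=1}^nz_ke^{j\pi k/n}\in\mathbb C\quad\text{if }\nu=-1,\qquad \ell(z)=\sum_{k=1}^nz_k\in\mathbb R\quad\text{if }\nu=1.$$

Then

$$\ell(z)\ne0\quad\text{for all }z\in\mathcal C\setminus\{0\}. \tag{16}$$

This is clear for $\nu=1$. For $\nu=-1$ and $z\neq 0$ in the closed orthant of $w^m$, the sum is a nontrivial nonnegative combination of $e^{j\pi k/n}$, $k=m+1,\dots,m+n$. These numbers lie in an open half-plane bounded by a line through zero.

Suppose now that $V(x)=0$ for some $x\ne0$ with $|x|_\infty\le R$. We claim that the open set

$$\mathcal O=\{\varphi_t(y)-x:\ t\ge0,\ \sigma(y)>0\}$$

is contained in $\mathcal C$. Otherwise $\varphi_t(y)-x\notin\mathcal C$ on a nonempty open set of pairs $(t,y)$ with $\sigma(y)>0$. Almost everywhere on that set $N-N_0\ge2$, so (13) would give $V(x)>0$.

The claim has two consequences. Since $\mathcal O$ is open, it does not contain the origin. Since $\varphi_t(y)\to0$ and $\mathcal C$ is closed, $-x\in\mathcal C$.

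Deform the identity map of $\Gamma$ in two stages, first by $y\mapsto y-\lambda x$ for $0\le\lambda\le1$, and then by $y\mapsto\varphi_t(y)-x$ for $0\le t\le\infty$. The deformation ends at the constant map $-x$, and is continuous at $t=\infty$ by uniform convergence. The first stage stays in $\mathcal C\setminus\{0\}$ by the choice of $\Gamma$. The second stage does so by the two consequences above. By (16), the restriction of $\ell$ to $\Gamma$ is homotopic to a constant through maps that never vanish.

This is impossible, because $\ell(-y)=-\ell(y)$. If $\nu=1$, then $\ell$ has opposite signs at the two points of $\Gamma$. If $\nu=-1$, the second half of $\Gamma$ is the negative of the first half. The argument of $\ell$ then changes by the same odd multiple of $\pi$ along each half, so its winding number about zero is odd.

Hence $V(x)>0$ whenever $0<|x|_\infty\le R$, and (5) follows. $\Box$
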